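# The Download Cost of Individual Confidential Computing over Numerical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study individual confidential computing for numerical data, meaning $n$ integers from a fixed range embedded in a prime field of size $q\ge n$. A user keeps a key of $m$ field symbols, stores the data at one untrusted provider, and later retrieves the value of a polynomial of fixed degree $d$ from a single answer. Each fixed set of $r\ge2$ entries may leak at most $\epsilon$. We prove that for $\epsilon\le1$ and every source whose entropy is linear in $n$, every scheme downloads $\Omega(\min\{r^{2d}/\epsilon,\ n/(m\log q)\})$ symbols. For i.i.d. data with unknown distribution and $n\ge Cr^3/\epsilon$, secret cyclic shifts achieve download $O(r^{2d}/\epsilon)$ with a key of $O(1+r/\log q)$ symbols. The bounds match up to a constant factor when the first term of the minimum is the smaller one. In particular, negligible leakage forces $m\log q$ times the download to be $\Omega(n)$, whereas uniform data admits zero leakage with symbol counts independent of $n$. We also treat larger leakage for independent data, approximate real-valued answers, and reusable interactive protocols.

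## I. Introduction

Data owners often rely on one company for both storage and computation. Bounds on collusion among workers, which are customary in coded computing [4], offer no protection against that company. Subset privacy [3] gives an information-theoretic guarantee that remains meaningful here: the provider sees the whole encoding, yet learns nothing about any $r$ entries of the data.

Ref. [2] showed how to compute polynomials under this guarantee for uniform data over $\mathbb F_q$. When $q\ge n$, a key of $r$ symbols and a download of at most $\binom{r+d}{d}$ symbols give zero leakage. Ref. [1] introduced *Individual Confidential Computing* (ICC) to reach non-uniform data with negligible leakage. Its key must exceed the entropy deficiency of the source.

A basic source of non-uniformity is arithmetic itself. To compute on numbers, one quantizes them and embeds them in a prime field large enough to prevent overflow [5]. Data of this kind has deficiency $(1-o(1))n$ field symbols, so the key in [1] is longer than the data. Entropically secure encryption [6], [7] can be combined with compression to shorten keys [8], but it does not address computation. Recent work on low-rank masks [9] gives matching secrecy bounds for matrix multiplication, within a class of additive masks and for uniform inputs. None of these results says what ICC must cost on numerical data.

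In this paper we answer that question for short keys. Fix the data range and the degree $d$, and let $q\ge n$ be prime, $r\ge2$ and $\epsilon\le1$. For non-constant i.i.d. data, the optimal download is
$$\Theta(r^{2d}/\epsilon),$$
provided the key has $r\log_2 s+\log_2(2/\epsilon)$ bits or more, where $s$ is the alphabet size, and $n$ is polynomially large in $r$, $1/\epsilon$ and the key length. Compared with the bound for uniform data, the exponent of $r$ doubles, and halving the leakage doubles the cost. The lower bound holds for *every* source of linear entropy and every encoder, including nonlinear encoders tailored to the source. We do not determine the optimum for long keys or small fields, and our matching scheme requires i.i.d. data.

The converse has two steps. First, small Shannon leakage forces two datasets that are plausible given the same encoding to be almost orthogonal, in a sharp $2d$-th moment sense. Second, a short answer forces the degree-$d$ tensor powers of these datasets to have differences of low rank. These two conclusions are incompatible.

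Several ingredients are borrowed. Giving each part of a partition its own small key appears in private inference [10], and hiding among decoys appears in [11]. Deducing high rank from small inner products goes back to Welch [12]; see also Alon [13]. We use a conditional copy as in [14]. Fixing many keys at once, which produces the term $n/(m\log q)$, follows simultaneous-message lower bounds [15]. Our test statistics resemble those in [16], and the relation between overlap moments and low-degree tests is studied in [17]. The case $\epsilon>1$ uses the conditioning argument of [18], [19].

Section II describes the model and Section III the privacy requirement. Section IV sets up the tools and the scheme. Section V states and proves the results, with three arguments deferred to the appendices.

## II. Computation System Model

The user holds $X\in\{0,\dots,s-1\}^n$, where $2\le s\le n$. We regard $X$ both as an integer vector and as a vector over $\mathbb F_q$, where $q\ge n$ is prime. Both parties know a public seed $\omega$ independent of $X$, which plays the role of the random code in [1].

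In the *storage phase*, an arbitrary randomized map takes $(X,\omega)$ to a key $K\in\mathbb F_q^m$ and an encoding $\tilde X$. The user keeps only $K$, and the provider's view is $W=(\tilde X,\omega)$. The seed and the encoding range over finite sets of any size.

In the *computation phase*, the user sends a polynomial $f$ of total degree at most $d$, where $d\ge1$. The provider returns an answer $A\in\mathbb F_q^D$ computed from $f$, $W$ and possibly fresh randomness. The user outputs a function $\hat f$ of $(f,A,K,\omega)$. The scheme has *error $\gamma$* if $\Pr[\hat f\ne f(X)]\le\gamma$ for every $f$.

We take $m,D\ge1$. As in [1], [2], the provider may distribute its work among $N$ workers, of which $S$ may straggle.

## III. Privacy and Security Metrics

Logarithms are natural unless a base is shown, and $\mathbb D$ denotes KL divergence.

**Definition 1** (ICC [1]). A scheme is *$(r,\epsilon)$-ICC* if $I(X_{\mathcal R};W)\le\epsilon$ for every $\mathcal R\in\binom{[n]}r$.

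**Remark 1.** The set $\mathcal R$ is arbitrary, but it is fixed independently of the seed. Our scheme does not protect a set chosen after seeing the seed. The converse applies also to schemes that do.

The results are expressed through
$$\Psi=\begin{cases}r^{2d}/\epsilon,&\epsilon\le1,\\ (r^2/\epsilon)^d,&\epsilon>1,\end{cases}$$
with $\Psi=\infty$ when $\epsilon=0$. In the converse we assume $H(X)\ge\alpha n$. There, $c$ and $C$ denote positive constants that depend only on $s,d,\alpha$ and may change between occurrences.

## IV. Preliminaries

### A. Geometry of High-Entropy Data

Equip $\mathbb R^n$ with $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, and its tensor powers with the induced inner products. We write $uu^*$ for the operator $v\mapsto\langle u,v\rangle u$, $\preceq$ for the semidefinite order, and $\|\cdot\|_F$ for the Frobenius norm. For a data vector $x$, let $\bar x=x/s$, so that $\|\bar x\|\le1$.

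The following lemma, proved in Appendix A, removes the directions in which the source is strongly correlated. Let $\beta=\alpha/(4\log s)$, and note that $\beta\le1/4$.

**Lemma 1.** Let $H(X)\ge\alpha n$. There is $\eta=\eta(s,\alpha)\in(0,1)$ such that, for $n\ge C$, some orthogonal projection $\Pi$ has the following properties.

(a) $\Pi\,\mathbb E\bar X=0$ and $\mathbb E[(\Pi\bar X)(\Pi\bar X)^*]\preceq\mathrm{Id}/(\eta n)$.

(b) If $X'$ is a random data vector with $I(X;X')\le\alpha n/4$, then
$$\Pr\big[\operatorname{dist}(\Pi\bar X,\ \mathbb R\,\Pi\bar X')>\eta\big]\ge\beta .$$

### B. Random Probes

A *probe* of $x$ is a pair $(i,x_i)$ with $i$ uniform in $[n]$. Fix an integer $t\ge1$. Let $P_x$ be the law of $2dt$ independent probes of $x$. For a measure $\nu$ on data vectors, let $P_\nu=\int P_x\,d\nu$.

Fix a *center* $v\in[0,1]^n$ and put $u(x)=\Pi(\bar x-v)$, so that $\|u(x)\|\le1$. Split the probes into $2d$ groups of size $t$. From the indices $i_1,\dots,i_t$ of group $k$, form
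$$y_k=\frac nt\sum_{j=1}^t(\bar x_{i_j}-v_{i_j})\,\mathbf e_{i_j},$$
where the $\mathbf e_i$ are the standard basis vectors. For $1\le a\le2d$ and a unit tensor $h\in(\operatorname{ran}\Pi)^{\otimes a}$, define the statistic
$$F_h=t^{a/2}\langle h,\ y_1\otimes\cdots\otimes y_a\rangle .$$

Under $P_x$, the $y_k$ are independent with mean $\bar x-v$. Their covariance is at most $\mathrm{Id}/t$, since $|\bar x_i-v_i|\le1$. Writing $u=u(x)$, we get
$$\mathbb E_xF_h=t^{a/2}\langle h,u^{\otimes a}\rangle,\qquad \mathbb E_xF_h^2\le\langle h,(t\,uu^*+\mathrm{Id})^{\otimes a}h\rangle .\tag{1}$$

For $\nu$ of mass at most one, let $\lambda_b(\nu)$ be the operator norm of $\int(t\,uu^*)^{\otimes b}d\nu$ for $b\ge1$, and set $\lambda_0=1$. Expanding the tensor power in (1) gives
$$\max_h\int(\mathbb E_xF_h)^2d\nu=\lambda_a(\nu),\qquad \int\operatorname{Var}_xF_h\,d\nu\le\sum_{b<a}\binom ab\lambda_b(\nu).\tag{2}$$

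**Definition 2.** A probability law $P_0$ of $2dt$ probes is *$\tau$-quiet* if $\mathbb E_0F_h^2\le4^d$ and $(\mathbb E_0F_h)^2\le\tau$ for all $a$ and $h$ as above.

### C. Shift-Based Polynomial Computation Scheme

Let $B=2sr$. Let $Q$ and $M$ be powers of two with $n\ge rBQM$, and let
$$\mathcal T=\{0,\dots,M-1\}\times\{0,\dots,Q-1\}^B .$$

The seed has two independent parts. The first is a uniformly random partition of $[n]$ into $B$ *piles* of sizes $\lfloor n/B\rfloor$ or $\lceil n/B\rceil$, each ordered cyclically. The second is a map $\phi:\mathbb F_q^m\to\mathcal T$ whose values are uniform and pairwise independent, such as a random affine map over $\mathbb F_2$ applied to binary representations.

For $T=(T_0,\dots,T_B)\in\mathcal T$, let $\sigma_T$ be the permutation of $[n]$ that rotates pile $b$ by $QT_0+T_b$ places. Let $\mathcal I\subseteq\mathcal T$ consist of those $T$ for which at most $d$ of $T_1,\dots,T_B$ are nonzero.

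i) The user draws $K$ uniformly and uploads the rearranged data $\tilde X$ defined by $\tilde X\circ\sigma_{\phi(K)}=X$.

ii) On receiving $f$, the provider returns $g(T)=f(\tilde X\circ\sigma_T)$ for all $T\in\mathcal I$.

iii) The user sets $T=\phi(K)$ and computes
$$f(X)=g(T)=\sum_{J\subseteq[B],\,|J|\le d}\ \sum_{J'\subseteq J}(-1)^{|J\setminus J'|}g(T^{J'}).\tag{3}$$
Here $T^{J'}$ keeps $T_0$ and the $T_b$ with $b\in J'$, and sets the other entries to zero.

With $J$ ranging over all subsets of $[B]$, (3) is inclusion–exclusion. For fixed $T_0$, each monomial of $f$ depends on at most $d$ of the remaining shifts, so the inner sum vanishes when $|J|>d$. The scheme therefore has zero error, and
$$D=|\mathcal I|\le M(BQ)^d.\tag{4}$$

## V. Main Results

We begin with the converse, followed by the scheme that matches it.

**Theorem 1.** For all $s,d$ and $\alpha>0$ there is $c>0$ with the following property. Let $q\ge n$ be prime, let $2\le r\le n$, and let $X\in\{0,\dots,s-1\}^n$ satisfy $H(X)\ge\alpha n$. Suppose that either

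(i) $0\le\epsilon\le1$, or

(ii) the entries of $X$ are independent and $1<\epsilon\le cr$.

Then every $(r,\epsilon)$-ICC scheme for degree $d$ with error at most $c$ satisfies
$$D\ge c\min\Big\{\Psi,\ \frac n{m\log q}\Big\}.$$

**Theorem 2.** Let $0<\epsilon\le r$, $n\ge224s^2r^3/\epsilon$ and $q^m\ge2s^r/\epsilon$. For suitable $Q$ and $M$, the zero-error scheme of Section IV-C is $(r,\epsilon)$-ICC simultaneously for all i.i.d. sources on $\{0,\dots,s-1\}$, and
$$D\le28(32s^2)^d\,\Psi .$$
It tolerates $S$ stragglers with $N=(D-1)d+S+1$ workers if $q\ge N$.

Combining the two theorems determines the optimal download.

**Corollary 1.** Let $X$ be i.i.d. with a fixed non-constant law $P$, let $r\ge2$, and let $0<\epsilon\le\max\{1,cr\}$. Under the hypotheses of Theorem 2, if also $n\ge\Psi m\log q$, then the optimal download is $\Theta(\Psi)$. The constants depend only on $s$, $P$ and $d$.

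**Remark 2.** The key can be taken of optimal order at the same time. Theorem 2 needs at most $r\log_qs+2$ symbols. With zero error, $(W,K)$ determines $X$, so $m\log q\ge H(X_{\mathcal R}\mid W)\ge rH(P)-\epsilon$.

The cost is not caused by exact arithmetic. In the *real model*, $f$ has real coefficients, the key has $m$ bits, the answer has $D$ bits, and all maps are measurable. A scheme has *distortion $\gamma$* if $\mathbb E(\hat f-f(X))^2\le\gamma\operatorname{Var}f(X)$ for every $f$ of degree at most $d$.

**Theorem 3.** In the real model the following hold.

(a) Under the assumptions of Theorem 1 on $X$, $r$ and $\epsilon$, every $(r,\epsilon)$-ICC scheme with distortion at most $c$ downloads at least $c\min\{\Psi,n/m\}$ bits.

(b) Let $X$ be i.i.d. with known law $P$, and assume the hypotheses of Theorem 2 with $2^m$ in place of $q^m$. For every $\gamma>0$, some $(r,\epsilon)$-ICC scheme has distortion $\gamma$ and downloads $O_{s,P,d,\gamma}(\Psi)$ bits.

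The converse also covers interaction, as long as the scheme is reusable. The proof is in Appendix C.

**Corollary 2.** Under the assumptions of Theorem 1, suppose each query is answered by an interactive session with error at most $c/2$ and at most $D$ symbols exchanged in total. Suppose the user retains only the unchanged key $K$ between sessions, and the provider's view remains $(r,\epsilon)$-ICC after any $\lceil Cm\log q\rceil$ queries. Then the bound of Theorem 1 holds.

**Example 1.** Take $n$ fair bits, a prime $q\in[n,2n]$, $d=2$, $r=\lceil n^{0.1}\rceil$ and $\epsilon=n^{-0.1}$. A key of $O(n^{0.1})$ bits gives download $O(\sqrt n)$. No key of at most $\sqrt n$ bits improves this by more than a constant factor. Requiring $\epsilon\le1/n$ forces $Dm\log q=\Omega(n)$. For uniform data over the same field, [2] achieves zero leakage with download $O(n^{0.2})$.

### A. Leakage and Download Proof of Theorem 2

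Let $X\sim P^n$ and fix $\mathcal R$. For every key and seed, $\tilde X$ has law $P^n$, so $K$ is independent of $W$. Let $K'$ be an independent uniform key, and put $T=\phi(K)$, $T'=\phi(K')$ and $\pi=\sigma_T^{-1}\sigma_{T'}$. Jensen's inequality gives
$$e^{I(X_{\mathcal R};W)}\le\mathbb E\,\frac{p(X_{\mathcal R}\mid W)}{p(X_{\mathcal R})}=\mathbb E\prod_{i\in\mathcal R}\frac{\mathbf 1[X_{\pi(i)}=X_i]}{P(X_i)} .$$

Condition on $\pi$, which is independent of $X$. The edges $i\to\pi(i)$ for $i\in\mathcal R$ form vertex-disjoint paths and cycles. A path with $k$ edges contributes the factor $\sum_aP(a)^{k+1}/P(a)^k=1$, and a cycle contributes $|\operatorname{supp}P|\le s$. Hence the conditional expectation is at most $s^{\mathrm{cyc}}$, where $\mathrm{cyc}$ counts the cycles of $\pi$ contained in $\mathcal R$.

On each pile, $\pi$ is a rotation by fewer than $QM$ places in one direction. The pile has at least $rQM$ elements, so a nonzero rotation has only cycles longer than $r$. Thus only unrotated piles contribute to $\mathrm{cyc}$.

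The event $K=K'$ contributes at most $s^r/q^m$. Given $K\ne K'$, the vectors $T,T'$ are independent and uniform. If $T_0\ne T_0'$, every pile is rotated and $\mathrm{cyc}=0$.

If $T_0=T_0'$, the number of unrotated piles is $Z\sim\mathrm{Bin}(B,1/Q)$. Given $T,T'$, their union $\mathcal J$ is a uniformly random set of a fixed size at most $2Zn/B$. Averaging over the partition,
$$\mathbb E\,s^{|\mathcal R\cap\mathcal J|}=\sum_{\mathcal R'\subseteq\mathcal R}(s-1)^{|\mathcal R'|}\Pr[\mathcal R'\subseteq\mathcal J]\le(1+2sZ/B)^r\le e^Z .$$
Since $\mathbb Ee^Z\le e^{2B/Q}$, we conclude that
$$e^{I(X_{\mathcal R};W)}\le1+\frac\epsilon2+\frac{e^{2B/Q}-1}M .\tag{5}$$

For $\epsilon\le1$, take the least powers of two with $Q\ge B$ and $M\ge14/\epsilon$. The right side of (5) is then at most $1+\epsilon\le e^\epsilon$. For $\epsilon>1$, take $M=1$ and the least power of two $Q\ge4B/\epsilon$. The right side is then at most $\epsilon/2+e^{\epsilon/2}\le e^\epsilon$.

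In both cases $QM\le56B/\epsilon$, so $n\ge rBQM$ holds, and (4) gives the stated download.

Finally, we handle stragglers by Lagrange coding [4], as in [2]. The provider interpolates the $D$ vectors $\tilde X\circ\sigma_T$, $T\in\mathcal I$, by a curve of degree at most $D-1$, and gives each worker the value of the curve at a different field element. The restriction of $f$ to the curve has degree at most $(D-1)d$, so any $(D-1)d+1$ replies determine it. ∎

### B. From Leakage to Overlaps

KL divergence gives little control over rare events, so a leakage bound does not directly bound high moments. The next lemma shows that discarding a small set of datasets restores this control.

**Lemma 2.** Let $P_0$ be $\tau$-quiet, let $\mu$ be a distribution on data vectors, and let $\delta=\mathbb D(P_\mu\|P_0)$. There is a set $\mathcal G$ with $\mu(\mathcal G^c)\le\beta\delta/4$ and
$$\iint_{\mathcal G\times\mathcal G}\langle u(x),u(x')\rangle^{2d}\,d\mu(x)\,d\mu(x')\le\frac{C(\delta+\tau)}{t^{2d}} .$$

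*Proof.* Let $C_0=e^{1+8/\beta}$, and let $\mathcal E$ be the set of probe sequences on which $P_\mu\le C_0P_0$. The function $y\log y-y+1$ is nonnegative, and it is at least $8y/\beta$ for $y>C_0$. Its $P_0$-mean at $y=P_\mu/P_0$ is $\delta$, so $P_\mu(\mathcal E^c)\le\beta\delta/8$.

Set $\mathcal G=\{x:P_x(\mathcal E)\ge1/2\}$. Markov's inequality gives $\mu(\mathcal G^c)\le\beta\delta/4$. Let $\nu$ be the restriction of $\mu$ to $\mathcal G$, without normalization.

For $x\in\mathcal G$, integrate $(\mathbb E_xF_h)^2\le2F_h^2+2(F_h-\mathbb E_xF_h)^2$ over $\mathcal E$ to obtain
$$(\mathbb E_xF_h)^2\le4\,\mathbb E_x[F_h^2\mathbf 1_{\mathcal E}]+4\operatorname{Var}_xF_h .$$
Now integrate against $\nu$, and use $P_\nu\le C_0P_0$ on $\mathcal E$. By (2),
$$\lambda_a(\nu)\le4^{d+1}C_0+4\sum_{b<a}\binom ab\lambda_b(\nu).$$
Induction on $a$ gives $\lambda_a(\nu)\le C$ for all $a\le2d$. Applying (2) again gives $\int F_h^2\,dP_\nu\le C$.

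Next, $\sum(\sqrt{P_\mu}-\sqrt{P_0})^2\le\delta$, because KL divergence dominates this squared Hellinger distance. Since $P_\nu\le P_\mu$, we also have $\sum(\sqrt{P_\mu}-\sqrt{P_\nu})^2\le\mu(\mathcal G^c)\le\delta$. Therefore $\sum(\sqrt{P_\nu}-\sqrt{P_0})^2\le4\delta$, and Cauchy–Schwarz yields
$$\Big(\int F_h\,dP_\nu-\mathbb E_0F_h\Big)^2\le8\delta\Big(\int F_h^2\,dP_\nu+\mathbb E_0F_h^2\Big)\le C\delta .$$

Take $a=2d$ and maximize over $h$. By (1), $t^{2d}\|\int u^{\otimes2d}d\nu\|^2\le C(\delta+\tau)$. This squared norm equals the double integral in the statement. ∎

We now apply Lemma 2 to the provider's posterior. Put $\xi=\eta^d/(12d)$.

**Lemma 3.** Assume the hypotheses of Theorem 1 on the source and the leakage, and let $\min\{\Psi,n\}\ge C$. There is a finite-valued random variable $V$ that determines $W$, together with a center $v=v_V$ and a set $\mathcal G_V$, such that
$$\Pr[X\notin\mathcal G_V]\le\beta/4,\qquad\Pr[\|\Pi v\|>\xi]\le\beta/8.\tag{6}$$
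Moreover, if $X^1,X^2$ are conditionally independent copies of $X$ given $V$, then
$$\mathbb E\Big[\langle u(X^1),u(X^2)\rangle^{2d}\,\mathbf 1[X^1,X^2\in\mathcal G_V]\Big]\le\frac C{\min\{\Psi,n\}} .\tag{7}$$

*Proof.* Case (ii) is treated in Appendix B. In case (i), take $V=W$ and $v=0$, and let $P_0=P_{p_X}$ be the probe law under the prior. Suppose first that $r\ge2d$, and set
$$t=\min\big\{\lfloor r/(2d)\rfloor,\ \lfloor(\eta n)^{1/(2d)}\rfloor\big\},\qquad\tau=\frac{t^{2d}}{\eta n}\le1 .$$

Since $\|u\|\le1$, we have $(uu^*)^{\otimes b}\preceq uu^*\otimes\mathrm{Id}$. Lemma 1(a) therefore gives $\lambda_b(p_X)\le\tau$ for $1\le b\le2d$. By (2), $P_0$ is $\tau$-quiet.

Apply Lemma 2 to $\mu=p_{X|W}$ for each value of $W$. The mean of $\delta$ is the mutual information between $W$ and the probes. The probes read at most $r$ positions, chosen independently of $(X,W)$, so $\mathbb E\delta\le\epsilon\le1$. This proves (6). It also bounds the left side of (7) by
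$$C(\epsilon+\tau)/t^{2d}\le C(\epsilon/r^{2d}+1/n).$$

If $2\le r<2d$, run the same argument with $d=1$. This suffices because $|\langle u,u'\rangle|\le1$ and $r$ is bounded. ∎

### C. Download Proof of Theorem 1

Let
$$L=\Big\lfloor\min\Big\{\frac\alpha8,\,s^{-2d}\Big\}\cdot\min\Big\{\Psi,\frac n{m\log q}\Big\}\Big\rfloor .$$
We must show $D\ge cL$, so we may assume $D\le L$. Since $D\ge1$, we may also assume that $L$ exceeds any prescribed constant.

**Step 1: two lists with the same answer.** Draw $V$ as in Lemma 3. Given $V$, draw $L$ independent copies $(X^j,K^j)$ of $(X,K)$. Write
$$\mathcal L=(V,X^1,\dots,X^L),\qquad\Gamma=(\omega,K^1,\dots,K^L).$$
Independently draw a random tensor $Y$, specified below, which defines the query $f$. Let $A$ be the answer.

Finally, let $\mathcal L'=(V',X'^1,\dots,X'^L)$ be a conditionally independent copy of $\mathcal L$ given $(\Gamma,Y,A)$. Each of $X^j$ and $X'^j$, together with $(f,A,K^j,\omega)$, is distributed as in a real execution. The decoder's output is the same in these two executions.

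The tensor $Y$ is independent of $(\mathcal L,\Gamma)$, and hence also of $(\mathcal L',\Gamma)$. Consequently,
$$\begin{aligned}I(Y;\mathcal L,\mathcal L')&\le I(Y;\mathcal L'\mid\mathcal L,\Gamma)\le I(Y,\mathcal L;\mathcal L'\mid\Gamma)\\&\overset{(a)}\le I(Y,A;\mathcal L'\mid\Gamma)=I(A;\mathcal L'\mid Y,\Gamma)\le D\log q,\end{aligned}\tag{8}$$
where $(a)$ is data processing. Similarly, since $(\omega,Y)$ is independent of $X^j$,
$$I(X^j;X'^j)\le I(X^j;\Gamma,Y,A)\le(mL+D)\log q\le\alpha n/4.\tag{9}$$

**Step 2: the differences are nearly orthogonal.** Let $v,v'$ be the centers of $V,V'$, and put $u_j=\Pi(\bar X^j-v)$ and $u_j'=\Pi(\bar X'^j-v')$. Define
$$U=\sum_{j:\,X^j\in\mathcal G_V}(u_ju_j^*)^{\otimes d},$$
and define $U'$ likewise. By (7),
$$\mathbb E\|U\|_F^2=\mathbb E\|U'\|_F^2\le L+\frac{CL^2}{\min\{\Psi,n\}}\le CL.\tag{10}$$

Let $E=\operatorname{span}(\Pi v,\Pi v')$, and let $\Pi'$ project onto the orthogonal complement of $E$ in $\operatorname{ran}\Pi$. Then $\Pi'\bar X^j=\Pi'u_j$ and $\Pi'\bar X'^j=\Pi'u_j'$. Let $J$ be the set of indices with $X^j\in\mathcal G_V$ and $X'^j\in\mathcal G_{V'}$, and set
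$$z_j=(\Pi'\bar X^j)^{\otimes d}-(\Pi'\bar X'^j)^{\otimes d},\qquad\Phi=\sum_{j\in J}z_jz_j^* .$$
We have $0\preceq\Phi\preceq2\,\Pi'^{\otimes d}(U+U')\Pi'^{\otimes d}$. Hence (10) gives
$$\mathbb E\|\Phi\|_F^2\le CL.\tag{11}$$

**Step 3: many differences are long.** By (9), Lemma 1(b) and (6), each index $j$ satisfies all of the following with probability at least $\beta/4$:
$$j\in J,\qquad\|\Pi v\|,\|\Pi v'\|\le\xi,\qquad\operatorname{dist}(\Pi\bar X^j,\mathbb R\,\Pi\bar X'^j)>\eta.\tag{12}$$

Choose an orthonormal basis of $E$, which has at most two elements. Discard $j\in J$ if $|\langle u_j,e\rangle|>\xi$ or $|\langle u'_j,e\rangle|>\xi$ for some basis vector $e$. For every unit vector $e$,
$$\sum_{j\in J}\langle u_j,e\rangle^{2d}\le\langle e^{\otimes d},Ue^{\otimes d}\rangle\le\|U\|_F,$$
and likewise for $U'$. By (10), at most $C\sqrt L$ indices are discarded in expectation.

Consider a remaining index that satisfies (12). Some unit vector is orthogonal to $\Pi\bar X'^j$ and has inner product greater than $\eta$ with $\Pi\bar X^j$. Pairing with its $d$-th tensor power gives
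$$\|(\Pi\bar X^j)^{\otimes d}-(\Pi\bar X'^j)^{\otimes d}\|\ge\eta^d .$$

The vector $\Pi\bar X^j-\Pi'\bar X^j$ equals $\Pi v$ plus the projection of $u_j$ onto $E$, so its norm is at most $3\xi$. The same holds for $X'^j$. The map $u\mapsto u^{\otimes d}$ is $d$-Lipschitz on the unit ball, so $\|z_j\|\ge\eta^d-6d\xi=\eta^d/2$. For large $L$, it follows that
$$\mathbb E\operatorname{tr}\Phi\ge\frac{\eta^{2d}}4\Big(\frac{\beta L}4-C\sqrt L\Big)\ge cL.\tag{13}$$

Since $\operatorname{tr}\Phi\le\sqrt{\operatorname{rank}\Phi}\,\|\Phi\|_F$, Cauchy–Schwarz with (11) and (13) gives $\mathbb E\operatorname{rank}\Phi\ge cL$.

**Step 4: reduction modulo $q$.** Let $\Delta$ be the $L\times n^d$ integer matrix with rows $(X^j)^{\otimes d}-(X'^j)^{\otimes d}$. The $z_j$ are images of these rows under one linear map, so the real rank $k$ of $\Delta$ is at least $\operatorname{rank}\Phi$.

Take a nonsingular $k\times k$ submatrix. By Hadamard's inequality and $s^{2d}L\le n\le q$, its determinant has absolute value at most $(s^{2d}k)^{k/2}\le q^{k/2}$. If its rank modulo $q$ is $k'$, the Smith normal form shows that $q^{k-k'}$ divides this nonzero determinant. Thus $k'\ge k/2$, and
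$$\mathbb E\operatorname{rank}_{\mathbb F_q}\Delta\ge cL.\tag{14}$$

**Step 5: the query.** Take $Y$ uniform in $\mathbb F_q^{n^d}$, and let
$$f(x)=\sum_{i_1,\dots,i_d}Y_{i_1\dots i_d}\,x_{i_1}\cdots x_{i_d}.$$
Entry $j$ of $\Delta Y$ is $f(X^j)-f(X'^j)$. If the error is $\gamma\le1/4$, then by Step 1 this entry is nonzero with probability at most $2\gamma$. Hence $H(\Delta Y)\le L(h_b(2\gamma)+2\gamma\log q)$, where $h_b$ is the binary entropy.

Given $\mathcal L$, $\mathcal L'$ and $\Delta Y$, the tensor $Y$ lies in an affine space of codimension $\operatorname{rank}_{\mathbb F_q}\Delta$. By (8) and (14),
$$D\log q\ge I(Y;\mathcal L,\mathcal L')\ge cL\log q-L\big(h_b(2\gamma)+2\gamma\log q\big).$$
For a sufficiently small constant $\gamma$, this gives $D\ge cL$. Only the error averaged over this random $f$ was used. ∎

### D. Distortion Proof of Theorem 3

*Part (a).* Steps 1–3 use $q$ only to count keys and answers, and they hold for any law of $Y$. Apply them with $q=2$. Let $Y$ be a standard Gaussian vector in the inner product space $(\mathbb R^n)^{\otimes d}$, and let $f(x)=\langle Y,\bar x^{\otimes d}\rangle$. Then $\mathbb E_Y\operatorname{Var}f(X)\le1$.

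Put $w_j=(\bar X^j)^{\otimes d}-(\bar X'^j)^{\otimes d}$ and $\Phi_0=\sum_{j=1}^Lw_jw_j^*$. The same output approximates both $f(X^j)$ and $f(X'^j)$, so distortion $\gamma$ implies $\mathbb E\langle Y,\Phi_0Y\rangle\le4\gamma L$. Also $\Phi\preceq\Pi'^{\otimes d}\Phi_0\Pi'^{\otimes d}$, so the ordered eigenvalues of $\Phi_0$ dominate those of $\Phi$. For $\theta>0$,
$$\begin{aligned}D\log2&\overset{(a)}\ge-\theta\,\mathbb E\langle Y,\Phi_0Y\rangle+\tfrac12\,\mathbb E\log\det(\mathrm{Id}+2\theta\Phi_0)\\&\overset{(b)}\ge-4\theta\gamma L+\theta\,\mathbb E\operatorname{tr}\Phi-\theta^2\,\mathbb E\|\Phi\|_F^2 .\end{aligned}$$
Here $(a)$ combines (8) with the variational bound $\mathbb D(\mu\|\nu)\ge\mathbb E_\mu\varphi-\log\mathbb E_\nu e^\varphi$, applied given $(\mathcal L,\mathcal L')$ to $\varphi=-\theta\langle Y,\Phi_0Y\rangle$. Step $(b)$ uses $\frac12\log(1+2y)\ge y-y^2$ for $y\ge0$. By (11) and (13), small constants $\theta$ and $\gamma$ give $D\ge cL$.

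*Part (b).* Use the storage phase of Theorem 2. Its leakage proof depends on the key alphabet only through its size. Since $P$ is known, we may subtract the mean and rescale so that $\mathbb Ef(X)=0$ and $\operatorname{Var}f(X)=1$. The case of zero variance is trivial.

By (3), the function $g$ lies in a fixed subspace of $L^2(\mathcal T)$ of dimension at most $|\mathcal I|$, where $\mathcal T$ carries the uniform measure. Hypercontractivity [20, Thm. 10.21] states that $\|f\|_4\le C_{P,d}\|f\|_2$ for polynomials of degree at most $d$ under $P^n$. By Jensen's inequality, $\mathbb E\|g\|^4\le C_{P,d}^4$. Hence some radius $\rho=\rho(P,d,\gamma)$ satisfies $\mathbb E[\|g\|^2\mathbf 1[\|g\|>\rho]]\le\gamma/2$.

The ball of radius $\rho$ in this subspace has a $\sqrt{\gamma/2}$-net of size $e^{O(|\mathcal I|)}$. The provider sends the nearest net point $\hat g$, or $\hat g=0$ if $\|g\|>\rho$. The user outputs $\hat g(\phi(K))$. The shift $\phi(K)$ is uniform and independent of $\tilde X$ and the partition jointly, so the mean squared error is $\mathbb E\|g-\hat g\|^2\le\gamma$. The download is $O(|\mathcal I|)=O(\Psi)$ bits. ∎

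## Appendix A: Proof of Lemma 1

Let $E\subseteq\mathbb R^n$ be a subspace of dimension at most $2\eta n$. Its unit ball has an $\eta$-net of size at most $(3/\eta)^{2\eta n}$. Every data vector with $\operatorname{dist}(\bar x,E)\le\eta$ has $\bar x$ within $2\eta$ of a net point.

Two vectors assigned to the same net point satisfy $\|\bar x-\bar x'\|\le4\eta$, so they differ in at most $16\eta^2s^2n$ positions. The exponential rates of both the net and a Hamming ball of this radius tend to zero with $\eta$. We can therefore fix $\eta$ so that, for every such $E$, at most $e^{\alpha n/4}$ data vectors satisfy $\operatorname{dist}(\bar x,E)\le\eta$.

Let the kernel of $\Pi$ be spanned by $\mathbb E\bar X$ and the top $\lfloor\eta n\rfloor$ eigenvectors of $\mathbb E[\bar X\bar X^*]$. This operator has trace at most one, so its remaining eigenvalues are at most $1/(\eta n)$. This proves (a).

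For (b), the distance in question equals the distance from $\bar X$ to $\ker\Pi+\mathbb R\bar X'$. This subspace has dimension at most $2\eta n$ for large $n$. If $p$ is the probability that the distance exceeds $\eta$, then
$$\tfrac34\alpha n\le H(X\mid X')\le\log2+\tfrac14\alpha n+p\,n\log s .$$
Hence $p\ge\beta$ for large $n$. ∎

## Appendix B: Proof of Lemma 3 for Large Leakage

Let the entries be independent and let $1<\epsilon\le cr$. Put $\ell=\epsilon+(r^2/n)\log s$. Replacing $r$ by $\lfloor c_1r\rfloor$, for a small constant $c_1$, preserves ICC and changes $\Psi$ by a constant factor. Choosing first $c_1$ and then $c$ small enough, we may assume that $r\ge2$ and $\ell/r\le\xi^2\beta/8$.

Let $Z_1,Z_2,\dots$ be probes of $X$ at independent positions, and define
$$\kappa_j=\frac1n\sum_{i=1}^nI(X_i;W,Z_1,\dots,Z_j).$$
This sequence is nonnegative and nondecreasing. With $\bar H=H(X)/n$, independence gives
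$$H(Z_{j+1}\mid W,Z_1,\dots,Z_j)=\log n+\bar H-\kappa_j.\tag{15}$$

The first $r$ probes read any given position with probability at least $r/n-r^2/n^2$. By independence and ICC,
$$H(Z_1,\dots,Z_r\mid W)\ge r\log n+(r-r^2/n)\bar H-\epsilon .$$
Summing (15) yields $\sum_{j<r}\kappa_j\le\ell$. For $k=\lfloor r/2\rfloor$, monotonicity then gives $\kappa_k\le2\ell/r$.

Let $t=\lfloor r/(8d\sqrt\ell)\rfloor$ and $w=2dt$. We have $t\ge1$ because $\min\{\Psi,n\}$ is large, and $w\le k$ because $\ell>1$. The interval $[0,k]$ contains at least $r/(6w)$ consecutive intervals of length $w$. Hence some $j\le k-w$ satisfies
$$\kappa_{j+w}-\kappa_j\le12w\ell/r^2 .$$

Take $V=(W,Z_1,\dots,Z_j)$ and $v=\mathbb E[\bar X\mid V]$. Given $V$, let $P_0$ be the $w$-fold product of the law of one fresh probe. Under $P_0$ the vectors $y_1,\dots,y_{2d}$ are independent, have mean zero, and have covariance at most $\mathrm{Id}/t$. Thus $P_0$ is $0$-quiet.

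Apply Lemma 2 to $\mu=p_{X|V}$. By (15),
$$\mathbb E\delta=\sum_{i=0}^{w-1}(\kappa_{j+i}-\kappa_j)\le\frac{12w^2\ell}{r^2}\le1 .$$
This gives the first part of (6). It also gives (7), since
$$t^{-2d}\le C(\ell/r^2)^d\le C(1/\Psi+1/n).$$

Finally, $\Pi\,\mathbb E\bar X=0$ and Pinsker's inequality imply
$$\mathbb E\|\Pi v\|^2\le\mathbb E\|v-\mathbb E\bar X\|^2\le\kappa_j/2\le\ell/r\le\xi^2\beta/8 .$$
Markov's inequality gives the second part of (6). ∎

## Appendix C: Proof of Corollary 2

Run $J=\lceil Cm\log q\rceil$ sessions with independent queries $f_1,\dots,f_J$, each distributed as in Step 5. Let $A_j$ be the transcript of session $j$, and let $W_j=(W,f_1,A_1,\dots,f_j,A_j)$. The transcripts depend on $X$ only through $(K,W)$, so
$$\sum_{j<J}I(X,K;A_{j+1}\mid W_j,f_{j+1})=I(K;W_J\mid W)\le m\log q .$$
Fix $j$ for which the summand is at most $1/C$.

Define a non-interactive scheme whose stored view is $W_j$. It is $(r,\epsilon)$-ICC by assumption. On query $f$, the provider samples a transcript from the law of $A_{j+1}$ given $(W_j,f_{j+1}=f)$ and sends it.

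The user applies the maximum a posteriori estimator of $f(X)$ from $(f,A_{j+1},K,\omega)$, computed under the law of the real session. In that session, the probability of a transcript factors into a term for the user and a term for the provider. The user's private coins are therefore independent of $X$ given these four variables. Hence the estimator is at least as accurate as the original output, and its average error is at most $c/2$.

By Pinsker's inequality, replacing the real transcript with the sampled one changes the joint law by at most $1/\sqrt{2C}$ in total variation. For large $C$, the new scheme has average error at most $c$ on the query of Step 5. The proof of Theorem 1 therefore applies to it. ∎
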